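# Certified Global Solution of Static Lossless Economic Dispatch with Valve-Point Effects in Time Linear in $1/\varepsilon$, and in Smoothed Time Polylogarithmic in $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The static lossless economic load dispatch problem (ELDP) with Lipschitz-continuous piecewise-concave valve-point effects (VPE) can be solved to any accuracy $\varepsilon$ by a finite sequence of mixed-integer quadratic programs. That guarantee, due to Absil, Sluysmans, and Stevens, does not bound the work involved. Under the same assumptions, we compute an exactly feasible dispatch and a lower bound within $\varepsilon$ of its cost without any mixed-integer solver. The number of arithmetic operations and function evaluations is polynomial in the number of kink points and linear in $LW/\varepsilon$, where $L$ is a slope bound and $W$ is the widest operating range. A smaller exponent would give a Subset Sum algorithm that is polynomial in the number of items and sublinear in the target. If the linear cost coefficients are independent bounded random variables with densities at most $\phi$, a second algorithm gives the same guarantee with expected work polynomial in the number of kink points, linear in $\phi L$, and quadratic in $\log(LW/\varepsilon)$. No smoothness, uniqueness, or nondegeneracy assumption is needed.**

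***Index Terms*—economic dispatch, valve-point effect, global optimization, dynamic programming, smoothed analysis.**

## I. Introduction

In the economic load dispatch problem (ELDP), a given demand has to be shared among $n$ generating units at least cost [1]. The valve-point effect (VPE) adds a series of arches to each quadratic cost curve. The resulting problem is nonsmooth and has many local minima, even with a single period and no network.

Absil, Sluysmans, and Stevens [2] treat this problem with the APQUA algorithm, which has precursors in [3], [4]. APQUA solves a mixed-integer quadratic program (MIQP) built from chords of the VPE terms, adds the solution to the knots, and repeats. Its main theorem [2, Theorem 2 and Corollary 4] covers all Lipschitz-continuous piecewise-concave VPE terms. It shows that any prescribed gap $\varepsilon$ between upper and lower bounds is reached after finitely many sufficiently accurate MIQP solves. The approach has since been extended to dynamic dispatch, transmission constraints, and losses [5], [6], [7]. The theorem leaves the total work open. A bound on the number of iterations would not settle this question, since each iteration solves an NP-hard problem.

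Bounds on the total work can be obtained by discretization. Dynamic programming on a uniform grid takes work of order $\varepsilon^{-2}$. The randomized min-plus convolution of [8] lowers this to about $\varepsilon^{-3/2}$. Nearly linear convolution is possible for curves made of a few convex or concave arcs [9], [10]. This covers the rectified sine model but not the class of [2], in which a cost curve may have arbitrarily many inflection points between two kinks. For all these grid methods, each additional digit of accuracy multiplies the work by at least ten.

In this paper, we strengthen the guarantee of [2] for the same static lossless problem and the same class of costs. Let $N$ be the total number of kink points and let $\rho=LW/\varepsilon$, with the slope bound $L$ and the range $W$ of Section II. Work is measured in arithmetic operations and function evaluations.

(i) A feasible dispatch with a guaranteed gap of at most $\varepsilon$ is computed deterministically with work $O(n^3N\rho\log n)$ (Theorem 4).

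(ii) Suppose that the linear cost coefficients are independent and bounded, with densities at most $\phi$, and that all other data are arbitrary. Then the same guarantee is obtained with expected work $O(n^5N^2(1+\phi L)\log n\,\log^2(2\rho))$ (Theorem 7).

(iii) As with APQUA, no Lipschitz constant has to be supplied. Dispensing with it costs a factor $O(\log N)$ (Corollary 8).

(iv) The exponent of $\rho$ in (i) cannot be lowered without a corresponding improvement for Subset Sum (Theorem 9).

We know of no earlier bound like (i) for the class of [2], and of no earlier bound like (ii) even for the rectified sine.

The method rests on a dichotomy. If at most one unit is far from its kinks at the optimum, we run a dynamic program with order $1/\varepsilon$ states but only a few candidate outputs per unit. Otherwise, the units that are not at kinks share a marginal price, and rounding errors can be absorbed at second-order cost. Order $\varepsilon^{-1/2}$ states then suffice. The price is unknown and must be enumerated, but each grid cell is compatible with at most five trial prices, so the total remains of order $1/\varepsilon$. For (ii), this procedure is applied on shrinking boxes.

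Several ingredients come from earlier work. The common price is the classical equal incremental cost rule [1], and the role of kink points at local minima was analyzed by Zhan et al. [11]. Dynamic programming with rounded states goes back to knapsack approximation [12]. Shrinking the search range is used in [13], [14]. Our probabilistic estimate adapts the isolation argument of [15] and the winner gap of Beier and Vöcking [16]. The closest antecedent of (ii) is the theorem of Röglin and Teng [17] that pseudo-linear time implies expected polynomial time for perturbed *binary* linear problems. In the ELDP there is no gap between a best and a second-best solution. We show instead that, in each branch of the dichotomy, the probability of needing a small tolerance compensates for the work it takes.

Section II states the problem and Section III describes the algorithms. Section IV proves the upper bounds, Section V gives the reduction from Subset Sum, and Section VI concludes.

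## II. Problem Statement

Unit $i$ produces a power $p_i$ in the range $I_i=[p_i^{\min},p_i^{\max}]$, at cost

$$f_i(x)=a_ix^2+b_ix+c_i+f_i^{\mathrm{VPE}}(x).$$

The static lossless ELDP with demand $p_D$ is

$$\min_{p\in I}\ f(p):=\sum_{i=1}^n f_i(p_i)\quad\text{subject to}\quad\sum_{i=1}^n p_i=p_D, \tag{1}$$

where $I=I_1\times\dots\times I_n$. To exclude trivial cases, we assume that (1) is feasible, that $n\ge2$, and that each $I_i$ has positive length. The optimal value is denoted by $\check f$.

As in [2], *each $f_i^{\mathrm{VPE}}$ is Lipschitz continuous, and it is concave between consecutive points of a given finite set $\mathcal K_i$ of kink points.* We take $\mathcal K_i\subset I_i$ to be a sorted list that includes both ends of $I_i$. The closed interval between two consecutive kinks is a *piece*. The usual example is the rectified sine $d_i|\sin(e_i(x-p_i^{\min}))|$.

Set

$$N=\sum_i|\mathcal K_i|\ge 2n,\qquad W=\max_i\,(p_i^{\max}-p_i^{\min}),\qquad a=\max(0,a_1,\dots,a_n).$$

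Let $L>0$ be a Lipschitz constant of every $f_i$ on $I_i$, enlarged if necessary so that $L\ge aW$. We regard $L$ as known until Corollary 8. Besides Lipschitz continuity, the only property of the costs that we use is that

$$f_i(x)-ax^2\ \text{ is concave on each piece.} \tag{2}$$

For $0<\varepsilon\le LW$, an *$\varepsilon$-solution* is a feasible $\tilde p$ with $f(\tilde p)\le\check f+\varepsilon$. It provides the enclosure

$$f(\tilde p)-\varepsilon\le\check f\le f(\tilde p),$$

which is the type of guarantee delivered by APQUA. We write $\rho=LW/\varepsilon\ge1$.

An *operation* is an arithmetic operation, a comparison, a rounding to an integer, a memory access, or an evaluation of some $f_i^{\mathrm{VPE}}$. All constants hidden in $O(\cdot)$ in Section IV are absolute. Bit complexity is discussed in Section V.

## III. Proposed Approach

A *box* is a product $B=B_1\times\dots\times B_n$ of closed intervals $B_i\subset I_i$ of positive length, called its *sides*. The approach has three layers: a dynamic program, a search on a box, and a mechanism that shrinks the box.

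### A. Dynamic Program with One Balancing Unit

The routine $\mathrm{Combine}(B,M,\lambda,\Delta)$ takes a box $B$ that contains a feasible point, finite and possibly empty *menus* $M_i\subset B_i$, a price $\lambda$, and a width $\Delta>0$. With $\pi_j$ the projection onto $B_j$, define

$$F_j(x)=f_j(\pi_jx)+L|x-\pi_jx|.$$

This function is $L$-Lipschitz on $\mathbb R$ and equals $f_j$ on $B_j$.

For every unit $j$ and every integer $z$, the routine computes one solution, if any exists, of

$$\min\ \sum_{i\ne j}\big(f_i(x_i)-\lambda x_i\big)\quad\text{subject to}\quad x_i\in M_i\ (i\neq j),\quad\sum_{i\ne j}\lfloor x_i/\Delta\rfloor=z. \tag{3}$$

It completes this solution with $x_j=p_D-\sum_{i\ne j}x_i$ and gives it the *score* $\sum_{i\ne j}f_i(x_i)+F_j(x_j)$.

The vector of lowest score is then repaired and returned. The repair replaces $x_j$ by $\pi_jx_j$ and restores the power balance by moving the coordinates one after another, within $B$ and all in the same direction. If (3) is never feasible, nothing is returned.

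### B. Search on a Box

Algorithm 1 calls Combine in two ways. The *kink step* uses short menus and a fine width. The *price step* uses a coarse width and one family of menus per trial price. The *slope* of an interval $[u,u']\subset I_i$ means $(f_i(u')-f_i(u))/(u'-u)$.

---

**Algorithm 1** $\mathrm{Search}(B,r,\eta)$

*Input:* a box $B$ with sides of length at most $r\le W$, and a tolerance $\eta>0$.

1. If $p_D\notin[\sum_i\min B_i,\sum_i\max B_i]$, return nothing.
2. Let $h$ be the largest of $r/32,r/64,r/128,\dots$ with $5nah^2\le\eta$. Set $\theta=\eta/(4h)$.
3. *Kink step.* If at most one side $B_i$ is disjoint from $\mathcal K_i$, call $\mathrm{Combine}(B,M,0,\eta/(2nL))$ with $M_i=B_i\cap(\mathcal K_i+\{-2h,0,2h\})$.
4. *Price step.*
   - Cut each $B_i$ into closed *cells* at its kinks and at the points $\min B_i+h,\ \min B_i+2h,\dots$
   - Let $\Lambda=\{\theta\lfloor\sigma/\theta\rfloor:\sigma\text{ is the slope of a cell of some unit}\}$.
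   - For $\lambda\in\Lambda$, let $M_i(\lambda)$ consist of $\mathcal K_i\cap B_i$ and both endpoints of every cell of $B_i$ whose slope is within $2\theta$ of $\lambda$.
   - For each $\lambda\in\Lambda$, call $\mathrm{Combine}(B,M(\lambda),\lambda,h/n)$.
5. Return the cheapest point obtained, if any.

---

### C. Box Update Mechanism and Algorithm Statement

Algorithm 2 tests slices of the current box and discards those that cannot contain a minimizer. It tightens the tolerance only when it is unable to halve the scale $r$. One pass through steps 2–5 is a *round*.

---

**Algorithm 2** Search on shrinking boxes

*Input:* a tolerance $0<\varepsilon\le LW$.

1. Set $B\leftarrow I$, $r\leftarrow W$, $\eta\leftarrow LW$.
2. For each $i$, cut $B_i$ into 16 closed intervals $J$ of equal length. For each $J$:
   - set $J^+=B_i\cap(J+[-r/16,r/16])$;
   - run Search with parameters $r,\eta$ on the box obtained from $B$ by replacing $B_i$ with $J^+$;
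   - let $U(i,J)$ be the cost of the point returned, or $+\infty$ if there is none.
3. Let $\tilde p$ be the cheapest point found in step 2. If $\eta\le\varepsilon$, return $\tilde p$.
4. For each $i$, let $B_i'$ be the smallest interval that contains every $J^+$ with $U(i,J)\le f(\tilde p)+\eta$.
5. If every $B_i'$ has length at most $r/2$, set $B\leftarrow B'$, $r\leftarrow r/2$, and then $\eta\leftarrow Lr$. Otherwise the round *fails*, and $\eta\leftarrow\eta/2$. Go to step 2.

---

## IV. Optimality and Complexity Guarantees

We say that a box $B$ *encloses* a point $p^*\in I$ *at scale $r$* if its sides have length at most $r$ and

$$B_i\supset I_i\cap[p_i^*-r/16,\ p_i^*+r/16]\quad\text{for all }i. \tag{4}$$

### A. Worst-Case Guarantee

We begin with the dynamic program.

**Proposition 1.** *Let the sides of $B$ have length at most $r$. Combine can be carried out in*

$$O\Big(\big(n+\textstyle\sum_i|M_i|\big)\,n\,(1+r/\Delta)\log n\Big)$$

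*operations, and any point it returns is feasible and lies in $B$. Moreover, let $j$ be a unit, let $y_i\in M_i$ for $i\ne j$, and set $y_j=p_D-\sum_{i\ne j}y_i$. Then Combine returns a point $p$ such that, for some $|t|\le n\Delta$,*

$$f(p)\le\sum_{i\ne j}f_i(y_i)+F_j(y_j+t)-\lambda t. \tag{5}$$

*Proof.* The repair is possible because $B$ contains a feasible point. After the projection, it moves the coordinates by a total of $|x_j-\pi_jx_j|$. The cost of the repaired point is therefore at most the score.

Let $x$ be the solution of (3) computed for the given $j$ and for $z=\sum_{i\ne j}\lfloor y_i/\Delta\rfloor$. Both $\sum_{i\ne j}x_i$ and $\sum_{i\ne j}y_i$ lie in $[z\Delta,(z+n)\Delta]$. Hence $t:=x_j-y_j=\sum_{i\ne j}(y_i-x_i)$ satisfies $|t|\le n\Delta$. Optimality in (3) gives

$$\sum_{i\ne j}f_i(x_i)\le\sum_{i\ne j}f_i(y_i)-\lambda t.$$

So the score of $x$ is at most the right-hand side of (5).

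For the operation count, associate with a set of units a table indexed by $z$. Entry $z$ stores the optimal value of the analogue of (3) for that set, the exact sum of the outputs in an optimal choice, and a back pointer. A table has $Z=O(n(1+r/\Delta))$ entries. Adding unit $i$ to the set takes $O((1+|M_i|)Z)$ operations, by trying each menu item with each entry.

We need the $n$ tables that omit exactly one unit. Given the table for the complement of a set $S$, split $S$ into two halves. Adding either half gives the table for the complement of the other. Recurse, starting from $S=\{1,\dots,n\}$. Each unit is added at most $\lceil\log_2n\rceil$ times. Finally, each of the at most $nZ$ scores takes $O(1)$ operations, and only the best vector is written out. ☐

The next result establishes the dichotomy announced in Section I.

**Proposition 2.** *If $B$ encloses a global minimizer $p^*$ of (1) at scale $r$, then $\mathrm{Search}(B,r,\eta)$ returns a feasible $p\in B$ with $f(p)\le\check f+\eta$.*

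*Proof.* Call unit $i$ *free* if $p_i^*\notin\mathcal K_i$, and *far* if the distance from $p_i^*$ to $\mathcal K_i$ exceeds $2h$. Since $2h\le r/16$, every point of $I_i$ within $2h$ of $p_i^*$ belongs to $B_i$. In particular, a unit whose side contains no kink is far.

*Case 1: some unit $j$ is far and some other unit is free.* We show that the price step succeeds.

By (2) and the existence of supergradients at interior points of a piece, each free unit $i$ has a number $\mu_i$ such that

$$f_i(p_i^*+t)\le f_i(p_i^*)+\mu_it+at^2 \tag{6}$$

whenever $p_i^*+t$ lies in the piece of $p_i^*$. Put $\lambda^*=\mu_j$. Transferring an amount $t$ from unit $j$ to another free unit $i$ cannot lower the cost. Thus $0\le(\mu_i-\lambda^*)t+2at^2$ for all small $|t|$, which forces $\mu_i=\lambda^*$.

For every unit, define the remainder

$$R_i(x)=f_i(x)-f_i(p_i^*)-\lambda^*(x-p_i^*).$$

Let $i\ne j$ be free, and choose a cell $[u_i,u_i']$ containing $p_i^*$. This cell has length at most $h$ and lies in the piece of $p_i^*$. Let $p_i^*+t$ be a point of the cell. Then $R_i(p_i^*+t)\le at^2$ by (6). Since $j$ is far, $p_j^*-t$ lies in the piece of $p_j^*$. The optimality of $p^*$ and (6) for unit $j$ then give

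$$R_i(p_i^*+t)\ge-R_j(p_j^*-t)\ge-at^2.$$

Consequently, the slope $\sigma_i$ of the cell satisfies

$$|\sigma_i-\lambda^*|=\frac{|R_i(u_i')-R_i(u_i)|}{u_i'-u_i}\le a\,\frac{(u_i'-p_i^*)^2+(p_i^*-u_i)^2}{u_i'-u_i}\le ah\le\frac\theta2.$$

Pick one free unit $l\ne j$ and let $\lambda=\theta\lfloor\sigma_l/\theta\rfloor\in\Lambda$. Then $|\lambda-\lambda^*|\le3\theta/2$. For every free $i\ne j$ we get $|\sigma_i-\lambda|\le2\theta$, so $u_i,u_i'\in M_i(\lambda)$.

Now choose $y_i\in M_i(\lambda)$ for the units $i\ne j$, one after another. If $i$ is not free, take $y_i=p_i^*$. If $i$ is free, take $y_i=u_i$ when the sum of the previous errors $y_k-p_k^*$ is nonnegative, and $y_i=u_i'$ otherwise. The sum of the errors stays in $[-h,h]$. Hence $y_j=p_D-\sum_{i\ne j}y_i$ is within $h$ of $p_j^*$.

Apply Proposition 1 with $\Delta=h/n$, so that $|t|\le h$ in (5). The point $y_j+t$ is within $2h$ of $p_j^*$. It therefore lies in the piece of $p_j^*$ and in $B_j$, where $F_j=f_j$. Using $\sum_iy_i=\sum_ip_i^*$, we obtain

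$$\begin{aligned}
f(p)-\check f&\le\sum_{i\ne j}R_i(y_i)+R_j(y_j+t)+(\lambda^*-\lambda)t\\
&\le(n-1)ah^2+4ah^2+\tfrac32\theta h\\
&\le\tfrac12\eta+\tfrac38\eta,
\end{aligned}$$

where the last line uses $n+3\le5n/2$.

*Case 2: Case 1 does not hold.* Then at most one unit is far, so the kink step is executed. We claim that there are a feasible $y\in B$ and a unit $j$ such that

$$y_i\in M_i\ \text{ for all } i\ne j,\qquad f(y)\le\check f+\eta/5. \tag{7}$$

If some unit $j$ is far, all the others are at kinks, and $y=p^*$ satisfies (7).

Suppose that no unit is far. For each $i$, let $[\kappa,\kappa']$ be a piece containing $p_i^*$. At least one of the intervals

$$[\kappa,\min(\kappa+2h,\kappa')],\qquad[\max(\kappa'-2h,\kappa),\kappa']$$

contains $p_i^*$. Call it $[u_i,u_i']$. It has length at most $2h$, so it lies in $B_i$ and its endpoints belong to $M_i$. On the product of these intervals, consider

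$$\hat f(x)=f(x)+a\sum_i(x_i-u_i)(u_i'-x_i).$$

This function is concave by (2), and $f\le\hat f\le f+nah^2$. Its minimum under the balance constraint is attained at a vertex $y$ of the resulting polytope. At a vertex, all coordinates but at most one are endpoints of their intervals. Moreover,

$$f(y)\le\hat f(y)\le\hat f(p^*)\le\check f+nah^2\le\check f+\eta/5.$$

This proves (7).

Finally, apply Proposition 1 with $\lambda=0$ and $\Delta=\eta/(2nL)$. Since $F_j$ is $L$-Lipschitz and $F_j(y_j)=f_j(y_j)$, we get $f(p)\le f(y)+\eta/2\le\check f+\eta$. ☐

We now count operations. The last bound below does not involve $L$, which will be essential in Section IV-B.

**Proposition 3.** *In $\mathrm{Search}(B,r,\eta)$, the kink step, when executed, takes*

$$O\big(n^2N(1+Lr/\eta)\log n\big) \tag{8}$$

*operations. The remaining work is bounded both by*

$$O\big(n^3N(1+Lr/\eta)\log n\big) \tag{9}$$

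*and by*

$$O\big(n^3N^2(1+ar^2/\eta)\log n\big). \tag{10}$$

*Proof.* In the kink step $\sum_i|M_i|\le3N$, and Proposition 1 gives (8).

Let $s=r/h$. The choice of $h$ implies $s^2\le1024+20nar^2/\eta$. Steps 1 and 2 and the test in step 3 take $O(N+\log s)$ operations. The total number $C$ of cells is at most $N+ns\le2Ns$.

The trial prices are multiples of $\theta$, so each cell contributes to the menus of at most five of them. Therefore

$$\sum_{\lambda\in\Lambda}\Big(n+\sum_i|M_i(\lambda)|\Big)\le2N|\Lambda|+10C.$$

Since $r/\Delta=ns$, the calls to Combine in the price step take $O(n^2s(N|\Lambda|+C)\log n)$ operations in all.

All slopes lie in $[-L,L]$, so $|\Lambda|\le2+8Lh/\eta$. This gives the bound $O(n^2N(s^2+Lr/\eta)\log n)$, which implies (9) because $ar\le L$. We also have $|\Lambda|\le C$. This gives the bound $O(n^2N^2s^2\log n)$, which implies (10).

It remains to form $\Lambda$ and assign the cells to the prices. This takes $O(C+L/\theta)$ operations with an array indexed by $\lfloor\sigma/\theta\rfloor$, which is within (9). It takes $O(C^2)$ operations by pairwise comparisons, which is within (10). We use the method with the smaller bound. ☐

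Our first main result follows.

**Theorem 4.** *Under the assumptions of Section II, $\mathrm{Search}(I,W,\varepsilon)$ returns an $\varepsilon$-solution of (1) in*

$$O\Big(n^3N\,\frac{LW}{\varepsilon}\,\log n\Big)$$

*operations.*

*Proof.* The box $I$ encloses every global minimizer at scale $W$. Apply Proposition 2, (8), and (9). ☐

### B. Guarantee for Perturbed Costs

We first record the deterministic properties of Algorithm 2.

**Proposition 5.** *Algorithm 2 has the following properties.*

(a) *In every round, $B$ encloses every global minimizer at scale $r$, and $f(\tilde p)\le\check f+\eta$.*

(b) *If a round with parameters $(r,\eta)$ fails, then for every global minimizer $p^*$ there is a feasible $p$ with $f(p)\le\check f+2\eta$ and $\|p-p^*\|_\infty>r/16$.*

(c) *The parameters have the form $(r,\eta)=(2^{-k}W,\,2^{-m}LW)$ with integers $0\le k\le m\le\lceil\log_2\rho\rceil$, and no pair occurs twice.*

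*Proof.* (a) The enclosure holds initially. Suppose that it holds in some round, and let $p^*$ be a global minimizer. For each $i$, pick $J\ni p_i^*$. The box tested for $(i,J)$ encloses $p^*$ at scale $r$, so Proposition 2 gives

$$f(\tilde p)\le U(i,J)\le\check f+\eta\le f(\tilde p)+\eta.$$

Thus $B_i'\supset J^+$, and $B'$ satisfies (4). If $B'$ is accepted, it encloses $p^*$ at scale $r/2$.

(b) Suppose that no such $p$ exists. If $J^+$ is retained in step 4, the point returned for $(i,J)$ has cost at most $\check f+2\eta$ by (a). Its $i$th coordinate lies in $J^+$ and is within $r/16$ of $p_i^*$. As $J^+$ has length at most $3r/16$, it is contained in $[p_i^*-r/4,p_i^*+r/4]$. Hence every $B_i'$ has length at most $r/2$, and the round does not fail.

(c) A round that does not return has $2^m<\rho$. It is followed by the pair $(k+1,k+1)$ or $(k,m+1)$. Both lie in the stated range and are lexicographically larger than $(k,m)$. ☐

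We call the instance *$\phi$-perturbed* if $b_1,\dots,b_n$ are independent bounded random variables with densities at most $\phi$, and all other data are fixed. The constant $L$ is then a fixed number that is valid for every realization. For example, start from any instance and add to each $b_i$ an independent noise, uniform on $[-\nu,\nu]$. Then $\phi=1/(2\nu)$, and $L$ needs to grow by at most $\nu$.

The next estimate is a continuous form of the isolation argument of [15], [16]. It gets smaller when the minimizer is confined to a short interval.

**Proposition 6.** *Consider a $\phi$-perturbed instance. Fix a unit $i$, a closed interval $Q$ of length $\ell$, and numbers $d,\tau>0$. Let $E(i,Q,d,\tau)$ be the event that there are a global minimizer $p^*$ and a feasible $p$ with*

$$p_i^*\in Q,\qquad|p_i-p_i^*|\ge d,\qquad f(p)\le\check f+\tau.$$

*Then $\Pr E(i,Q,d,\tau)\le8\phi\tau(\ell+2d)/d^2$.*

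*Proof.* Condition on all the coefficients except $b_i$. For $\xi\in(d/2)\mathbb Z$, let $V_\xi^-$ be the optimal value of (1) under the additional constraint $p_i\le\xi$. Let $V_\xi^+$ be its optimal value under the additional constraint $p_i\ge\xi+d/2$. We consider only those $\xi$ for which both problems are feasible, a condition that does not depend on $b$.

If $b_i$ increases by $\beta>0$, then $V_\xi^-$ changes by at most $\beta\xi$, and $V_\xi^+$ changes by at least $\beta(\xi+d/2)$. So $V_\xi^+-V_\xi^-$ increases by at least $\beta d/2$. The inequality $|V_\xi^+-V_\xi^-|\le\tau$ therefore confines $b_i$ to an interval of length at most $4\tau/d$, and has probability at most $4\phi\tau/d$.

On the event $E(i,Q,d,\tau)$, the segment of length $d$ from $p_i^*$ toward $p_i$ contains some $[\xi,\xi+d/2]$ with $\xi\in(d/2)\mathbb Z$. For this $\xi$, both $V_\xi^-$ and $V_\xi^+$ lie in $[\check f,\check f+\tau]$. The interval $[\xi,\xi+d/2]$ is contained in $Q+[-d,d]$, which leaves at most $2(\ell+2d)/d$ possible values of $\xi$. A union bound completes the proof. ☐

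We can now prove the second main result.

**Theorem 7.** *On every instance that satisfies the assumptions of Section II, Algorithm 2 returns an $\varepsilon$-solution in $O(n^4N\rho\log n)$ operations. On a $\phi$-perturbed instance, the expected number of operations is*

$$O\Big(n^5N^2(1+\phi L)\,\log n\ \log^2\frac{2LW}{\varepsilon}\Big).$$

*Proof.* Termination and correctness follow from Proposition 5(a) and (c). A round makes $16n$ calls to Search. By (8) and (9), round $(k,m)$ takes $O(n^4N2^{m-k}\log n)$ operations. Summing over $0\le k\le m\le\lceil\log_2\rho\rceil$ gives the worst-case bound.

There are $O(\log^2(2\rho))$ possible pairs $(r,\eta)$. It thus suffices to bound the expected work spent on each fixed pair by

$$O\big(n^5N^2(1+\phi L)\log n\big). \tag{11}$$

A round that is the first at its scale has $\eta=Lr$ and takes $O(n^4N\log n)$ operations. Any other round with parameters $(r,\eta)$ follows a failed round with parameters $(r,2\eta)$. By Proposition 5(b), there are then a global minimizer $p^*$ and a feasible $p$ with

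$$f(p)\le\check f+4\eta,\qquad\|p-p^*\|_\infty>r/16. \tag{12}$$

We bound the work of such a round in two parts.

*Work outside the kink steps.* Condition (12) implies one of the $n$ events $E(i,I_i,r/16,4\eta)$. By Proposition 6, its probability is at most

$$\min\{1,\ O(n\phi\eta W/r^2)\}.$$

By (10), the work is $O(n^4N^2(1+ar^2/\eta)\log n)$. The product of the two is $O(n^4N^2(1+n\phi aW)\log n)$. This is within (11), since $aW\le L$.

*Work in the kink steps.* Suppose that at least one kink step is executed in the round. The tested boxes are contained in $B$, so all sides of $B$ but at most one contain a kink. Since $p^*\in B$, all coordinates of $p^*$ but at most one are within $r$ of a kink.

One of these coordinates satisfies $|p_i-p_i^*|\ge r/(16n)$. This is immediate from (12), unless the deviation larger than $r/16$ occurs in the exceptional coordinate. In that case it follows from $\sum_i(p_i-p_i^*)=0$. Hence one of the $N$ events

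$$E\big(i,\ [\kappa-r,\kappa+r],\ r/(16n),\ 4\eta\big),\qquad 1\le i\le n,\quad\kappa\in\mathcal K_i,$$

occurs. By Proposition 6, this has probability at most

$$\min\{1,\ O(n^2N\phi\eta/r)\}.$$

By (8), the kink steps of the round take $O(n^3N(1+Lr/\eta)\log n)$ operations. The product of the two is $O(n^3N(1+n^2N\phi L)\log n)$, again within (11). ☐

### C. Unknown Lipschitz Constant

APQUA does not require a Lipschitz constant as input. A preprocessing step gives our algorithms the same property.

**Corollary 8.** *An $\varepsilon$-solution can be computed without knowing $L$, within the bounds of Theorem 4 or Theorem 7 multiplied by $O(\log N)$.*

*Proof.* On a piece $[\kappa,\kappa']$ of unit $i$, let $v(x)=f_i(x)-ax^2$. Starting from $t=(\kappa'-\kappa)/2$, halve $t$ until both

$$2v(\kappa+t)-v(\kappa)-v(\kappa+2t)\quad\text{and}\quad2v(\kappa'-t)-v(\kappa')-v(\kappa'-2t)$$

are at most $\varepsilon/(2n)$. These quantities are bounded by $2Lt+2at^2\le4Lt$, so treating all pieces takes $O(N\log(2n\rho))$ operations. Replace $v$ by its chords on $[\kappa,\kappa+t]$ and $[\kappa'-t,\kappa']$, and add $ax^2$ back. This defines a cost $g_i$ that satisfies (2) with the same kinks.

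On $[\kappa,\kappa+t]$, the concave function $v$ lies above its chord and below the line through its values at $\kappa+t$ and $\kappa+2t$. The gap between these two lines is largest at $\kappa$, where it equals the first quantity above. The other end is symmetric. Hence $0\le f_i-g_i\le\varepsilon/(2n)$, and an $(\varepsilon/2)$-solution for the costs $g_i$ is an $\varepsilon$-solution of (1). Evaluating $g_i$ takes $O(\log N)$ operations, to locate the piece.

Let $\bar\sigma\le L$ be the largest absolute slope of the original costs on all these end intervals. On each piece, the derivative of the modified concave function lies between the slopes of its two end chords. Therefore every $g_i$ is Lipschitz with constant $\bar\sigma+2aW\le3L$. Round this constant up to the nearest number $\tilde L=2^q\varepsilon/W$ with $q\ge0$ an integer. Then $\tilde L\le6L$. Run either algorithm on the costs $g_i$, with constant $\tilde L$ and tolerance $\varepsilon/2$. The worst-case bounds follow.

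For the expected bound, note that $g_i-f_i$ does not depend on $b$, so the modified instance is still $\phi$-perturbed. The number $\tilde L$ may depend on $b$. However, every tolerance used is $\varepsilon$ times a power of two and lies in $[\varepsilon/2,6LW]$, and every scale is $2^{-k}W$ with $2^k\le12\rho$. The pairs $(r,\eta)$ thus belong to a fixed set of size $O(\log^2(2\rho))$. The proof of (11) applies to each of them, with $\tilde L\le6L$ in the work bounds. ☐

## V. Hard Instances

We now show that improving the exponent in Theorem 4 is at least as hard as improving the pseudo-polynomial algorithms for Subset Sum. That problem asks whether some subset of the positive integers $w_1,\dots,w_n$ has sum $T$.

In this section, time means bit complexity, and $S$ denotes the length of the input, including $\varepsilon$ and $L$. Suppose that the data are rational and the VPE terms are piecewise linear. Every number handled by $\mathrm{Search}(I,W,\varepsilon)$ is then obtained from $O(n)$ menu points, prices, or function values, each a rational of length $S^{O(1)}$. On such instances, Theorem 4 gives time $S^{O(1)}\rho$.

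**Theorem 9.** *Let $0<\delta<1$. Suppose that an algorithm computes $\varepsilon$-solutions in time $S^{O(1)}\rho^{1-\delta}$ on the instances with $a_i=b_i=c_i=0$, integer demand, $I_i=[0,w_i]$ with $w_i$ an integer, $\mathcal K_i=\{0,w_i\}$, and*

$$f_i^{\mathrm{VPE}}(x)=\min(x,\,w_i-x).$$

*Then Subset Sum can be solved in time $n^{O(1)}T^{1-\delta/2}$. The same holds for the rectified sine terms $f_i^{\mathrm{VPE}}(x)=\frac{w_i}{2}|\sin(\pi x/w_i)|$.*

*Proof.* We may assume that $w_i\le T\le\sum_kw_k$ for all $i$. Take $p_D=T$, $\varepsilon=1/2$, and $L=2$. Then $\rho\le4T$ and $S=O(n\log(2T))$. In both models, $f_i$ vanishes at $0$ and $w_i$, and $f_i(x)\ge\min(x,w_i-x)$.

Compute an $\varepsilon$-solution $\tilde p$ and round each coordinate to the nearer end of its range. If a subset with sum $T$ exists, then $\check f=0$, so the rounding changes the sum of the coordinates by at most $f(\tilde p)\le1/2$. The rounded sum is an integer, and hence equals $T$. If no such subset exists, the rounded sum differs from $T$. This decides the instance in time $(n\log(2T))^{O(1)}T^{1-\delta}$, which is within the stated bound. ☐

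A Subset Sum algorithm with time $n^{O(1)}T^{1-\delta'}$, for any fixed $\delta'>0$, would refute both the Set Cover Conjecture [18] and the Strong Exponential Time Hypothesis [19]. If either of them holds, the exponent of $\rho$ in Theorem 4 is optimal among algorithms that are polynomial in the input length. In that case the logarithmic dependence on $\rho$ in Theorem 7 cannot hold for all unperturbed instances.

## VI. Conclusion

For the static lossless ELDP with Lipschitz-continuous piecewise-concave VPE terms, we have replaced the finite-termination guarantee of [2] by bounds on the total work. These bounds are polynomial in the number of kink points. In the worst case, the work is linear in $LW/\varepsilon$. When the linear cost coefficients carry independent bounded noise of bounded density, the expected work is quadratic in the number of digits requested. The returned dispatch is always exactly feasible, and the lower bound is always valid.

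The results are theoretical. We have not implemented the algorithms or optimized the powers of $n$ and $N$, and we do not claim that they outperform MIQP solvers on the usual benchmarks. The proofs also use the fact that a single linear equation couples the units. They do not cover the ramp constraints, network constraints, or losses treated in [5], [6], [7].
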